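# A ONE-LOGIT PROOF OF SHARP SAFETY IN SOFTMAX GRADIENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A softmax gradient bandit can have logarithmic or polynomial expected regret, depending on its learning rate. Anonymous (2026) found the exact ceiling for a logarithmic guarantee over $K$-armed instances with bounded residuals and a gap floor, and showed that the ceiling itself is safe. That proof combines $2^{K-1}-1$ subset potentials with recursively chosen weights. Its converse passes through a change of measure, a pathwise allocation law and an external convergence theorem. We give a short, self-contained proof of the full theorem. For sufficiency, Young's inequality applied to one explicit function reduces the problem to exponential moments of the optimal arm's logit. For necessity, one submartingale and Hölder's inequality give every polynomial exponent in the original statement.

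## 1 INTRODUCTION

A softmax gradient bandit samples an arm and moves its logits along the sampled score (Williams, 1992). With a fixed learning rate and no baseline, the policy converges almost surely to the optimum, however large the rate (Mei et al., 2024; Robertson et al., 2025). Its expected regret is more delicate, since rare paths can neglect the best arm for a long time (Baudry et al., 2025).

The main theorem of Anonymous (2026) determines which rates are *safe*, meaning that expected regret is logarithmic uniformly over a class of instances. They are exactly the rates up to and including an explicit ceiling $\eta_c$. We reprove that theorem with its hypotheses and conclusions intact.

**Contributions.**

- **A reduction to one logit.** The expected sum of squared suboptimal probabilities is bounded by a weighted sum of exponentials of the optimal logit $\theta_1$ (Lemma 3). The exact threshold and its endpoint then need only a scalar calculation (Appendix A).
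- **A direct converse.** Above the ceiling, an explicit submartingale shows that a suboptimal arm stays dominant for $T$ rounds with at least polynomially small probability. The argument runs under the original law and needs no convergence theorem (Appendix B).

**The mechanism behind both directions.** The update conserves the sum of the logits, which we may take to be zero. If a suboptimal arm leads and the other $K-1$ logits are about equal, the odds against the best arm are of order $e^{-K\theta_1}$. Our upper bound shows that, once accumulated over time, other configurations cost at most a constant factor more. Our lower bound shows that this configuration can persist. The ceiling is the largest rate at which $e^{-K\theta_1}$ is a supermartingale throughout the class.

## 2 Model and notation

There are $K\ge2$ arms with independent IID reward streams and means $\mu_i$. Arm 1 is the unique optimum, and $\Delta_i=\mu_1-\mu_i$. From a deterministic $\theta_0\in\mathbb R^K$, the learner runs

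$$p_t=\operatorname{softmax}(\theta_t),\qquad I_t\mid\mathcal F_t\sim p_t,\qquad \theta_{t+1}=\theta_t+\eta_t(Y_t-b_t)(e_{I_t}-p_t).\tag{1}$$

The rate $\eta_t$ and the bounded baseline $b_t$ are predictable, that is, determined by the pre-action history $\mathcal F_t$. Given $\mathcal F_t$ and $I_t=i$, the reward $Y_t$ is a fresh draw $Y^{(i)}$ from arm $i$. We write $\mathbb E_t$ for expectation given $\mathcal F_t$.

**Regret and square occupancy.** Set

$$R_T=\mathbb E\sum_{t<T}\sum_{i>1}\Delta_ip_{i,t},\qquad q_t=1-p_{1,t},\qquad H_T=\sum_{t<T}q_t^2 .$$

**The instance class.** For $0<\Delta\le M$, an instance and a baseline rule belong to $\mathcal C_K(\Delta,M)$ when two conditions hold. First, $\Delta_i\ge\Delta$ for all $i>1$. Second, $|Y^{(i)}-b_t|\le M$ almost surely given $\mathcal F_t$, for all $i$ and $t$.

## 3 Relation to prior work

**Existing proofs use subset potentials.** Baudry et al. (2025) exhibit the logarithmic and polynomial regimes for two arms and show that a safe rate must decrease like $1/K$. Lattimore (2026a,b) treats general $K$ with a horizon-dependent rate. Jia & Ouyang (2026) obtain logarithmic regret at sufficiently small constant rates of order $1/K$. Their potential sums the products $\prod_{i\in A}p_i/p_1$ over all nonempty sets $A$ of suboptimal arms. Anonymous (2026) refines this construction to reach the exact boundary, in the only earlier proof of the full theorem known to us. Table 1 compares that proof with ours.

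Table 1: The steps of the two proofs.

| Step | Anonymous (2026, Appendix A) | This paper |
|---|---|---|
| Sharp drift bound | Extended to every subset by a mixed-derivative estimate | Needed only for $\theta_1$ |
| Interaction between arms | Cancellation between layers with recursive weights | Young's inequality |
| Endpoint | Deform all layers and track how their weights diverge | Lower one exponent |
| Converse | Reward tilt, zero-reward embedding, the theorem of Robertson et al. (2025), clock lemma, allocation lemma, likelihood asymptotics | One submartingale and Hölder's inequality |

**What is borrowed and what is new.** The theorem, the threshold function and the hard family are due to Anonymous (2026). So are the binary exponential inequality in Lemma 2, whose chord argument we shorten, and the idea of shifting an exponent by $1/\log T$ at the endpoint. The split of regret into logit growth and square occupancy comes from Baudry et al. (2025). We bound logit growth through $\mathbb Ee^{-\theta_j}$, as in Lattimore (2026a,b) and Jia & Ouyang (2026).

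Using a submartingale to bound a passage time from below is a classical method (Lamperti, 1963; Aspandiiarov et al., 1996). Anonymous (2026, Appendix D) also uses power moments to obtain polynomial regret for two arms. The new ingredients here are the comparison in Lemma 3 and the $K$-arm submartingale in Lemma 5. Every borrowed bandit estimate is proved below.

## 4 The safety theorem

Put $d=\Delta/M\in(0,1]$ and

$$\psi_d(s)=\cosh s+(1-d)\sinh s-1-s.\tag{2}$$

We have $\psi_d(0)=0$, $\psi_d'(0)=-d$ and $\psi_d''\ge1$ on $[0,\infty)$. Hence $\psi_d$ has exactly one positive zero $s_*$ and is positive beyond it. Define $\eta_c=s_*/(KM)$.

**Theorem 1** (Anonymous, 2026, Theorem 1)**.** *Fix $K,M,\Delta,\theta_0$ and $0<\eta_-\le\eta_+<\infty$.*

*(a) Suppose $\eta_+\le\eta_c$. There is a constant $C$, depending only on these parameters, such that*

$$R_T\le C\log(e+T),\qquad \mathbb EH_T\le C\log(e+T)$$

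*throughout $\mathcal C_K(\Delta,M)$ and for all predictable $\eta_t\in[\eta_-,\eta_+]$. Almost surely, $H_\infty<\infty$ and $p_{1,t}\to1$. If $\eta_+<\eta_c$, then also $\mathbb EH_\infty\le C$.*

*(b) For each constant rate $\eta>\eta_c$ and each $0<\gamma<1-\eta_c/\eta$, some zero-baseline instance in $\mathcal C_K(\Delta,M)$ satisfies $R_T\ge c_\gamma T^\gamma$ for all large $T$, with $c_\gamma>0$.*

*In particular, the class-uniform logarithmic bound holds if and only if $\eta_+\le\eta_c$.*

**Proof idea.** Normalize the logits to sum to zero and let $x_i=e^{-\theta_i}$. The increment of $\theta_1$ distinguishes only arm 1 from the rest, so powers of $x_1$ can be analyzed as if there were two arms.

*Sufficiency: dominate the odds.* For $K\ge3$, the odds $q/p_1$ are at most

$$W=x_1^2\sum_{j>1}x_j^{K-2}.$$

The exponent 2 is strictly subcritical, even at the ceiling, so $x_1^2$ supplies a negative drift. The drift caused by $x_j$ has one less power of $x_j$. Young's inequality absorbs it and leaves only powers of $x_1$.

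*Necessity: keep the remaining arms down.* Above the ceiling, a power $x_1^\lambda$ with $\lambda<K$ has positive drift on a suitable instance while arm 2 dominates. We subtract a small penalty for each ratio $p_j/p_1$ with $j\ge3$. The result is still a submartingale, and it can be large only when $1-p_2=O(x_1^{-K})$. In that region $x_1^K$ grows at most linearly in every moment. The submartingale can therefore keep its mean only if enough paths stay in the region.

## 5 Discussion and Limitations

Lemma 3 remains valid somewhat above the ceiling. For $K\ge3$ and $\eta_c<\eta<K\eta_c/2$, it also shows that no instance in the class has a regret exponent larger than $1-\eta_c/\eta$ (Appendix A.4).

This paper concerns the safety theorem. The allocation law and the critical two-arm coefficient of Anonymous (2026) are separate results, which we neither use nor reprove. We have not optimized the constants. As in the original statement, the hard instance may depend on $\gamma$.

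## A SAFETY UP TO AND INCLUDING THE CEILING

### A.1 Normalization and a crude increment bound

Dividing rewards and baselines by $M$ and multiplying rates by $M$ leaves the logits unchanged. We therefore take $M=1$, so that $d\le\Delta_i\le2$ for $i>1$. The update conserves $\sum_i\theta_i$, and a common shift makes this sum zero.

We omit the time index in one-step calculations. Put $x_i=e^{-\theta_i}$, $Z=\sum_ie^{\theta_i}$ and $w=p_1q$. Then

$$\prod_ix_i=1,\qquad p_ix_i=1/Z\le1.\tag{3}$$

Write $\mathcal Df=\mathbb E_tf(\theta_{t+1})-f(\theta_t)$ for the drift of $f$, and $\xi_i=\theta_{i,t+1}-\theta_{i,t}$. By (1),

$$|\xi_i|\le\eta_+\big|\mathbf 1_{\{I_t=i\}}-p_i\big|,\qquad \mathbb E_t\xi_i=\eta_tp_i\Big(\mu_i-\sum_kp_k\mu_k\Big).\tag{4}$$

Increments are bounded, so all finite-time expectations below are finite. Also $\mathbb E_t|\xi_j|\le2\eta_+p_j$. Since the exponential is Lipschitz on bounded intervals, for fixed real $\alpha,\alpha'$ we get

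$$\mathbb E_te^{\alpha\xi_i+\alpha'\xi_j}\le\mathbb E_te^{\alpha\xi_i}+C_{\alpha,\alpha'}\,p_j.\tag{5}$$

In this appendix, positive constants $c,C,C'$ depend only on $K,d,\eta_-,\eta_+,\theta_0$ and may change between lines.

### A.2 Powers of the optimal logit

Let $\kappa=s_*/\eta_+=K\eta_c/\eta_+$. The condition $\eta_+\le\eta_c$ becomes $\kappa\ge K$.

**Lemma 2** (Scalar drift)**.** *For $0\le\lambda\le\kappa$,*

$$\mathbb E_te^{-\lambda\xi_1}\le1+w\,\psi_d(\lambda\eta_t)\le1-\tfrac12\eta_-\eta_+\lambda(\kappa-\lambda)\,w.$$

*Proof.* Condition on $\mathcal F_t$ and put $s=\lambda\eta_t\in[0,s_*]$. Let $U$ have the law of $b_t-Y_t$ given $I_t=1$, and let $V$ have the law of $Y_t-b_t$ given $I_t\ne1$. Both lie in $[-1,1]$, and $\mathbb EU+\mathbb EV\le-d$. Hence each has mean at most $1-d$.

For $X\in\{U,V\}$ and $\rho\in[0,1]$, convexity gives $e^{s\rho X}\le\cosh s\rho+X\sinh s\rho$. Therefore

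$$\begin{aligned}\mathbb Ee^{s\rho X}&\le1+s\rho\,\mathbb EX+(\cosh s\rho-1)+(1-d)(\sinh s\rho-s\rho)\\&\le1+s\rho\,\mathbb EX+\rho^2\big(\psi_d(s)+ds\big).\end{aligned}$$

The second line holds because the series of $\cosh v-1$ and $\sinh v-v$ have nonnegative coefficients and no terms of degree below two. Since $p_1q^2+qp_1^2=w$,

$$\mathbb E_te^{-\lambda\xi_1}=p_1\mathbb Ee^{sqU}+q\,\mathbb Ee^{sp_1V}\le1-dsw+w\big(\psi_d(s)+ds\big)=1+w\psi_d(s).$$

Finally, $\psi_d(v)+v(s_*-v)/2$ is convex on $[0,s_*]$ and vanishes at both ends. Thus $\psi_d(s)\le-s(s_*-s)/2$. Now use $s\ge\lambda\eta_-$ and $s_*-s\ge\eta_+(\kappa-\lambda)$. □

Let $\tau_u=\inf\{t:x_{1,t}>u\}$. Telescoping the drift of $x_1^\lambda$, and applying the maximal inequality to the nonnegative supermartingale $x_1^\kappa$, gives

$$\mathbb E\sum_{t\ge0}w_tx_{1,t}^\lambda\le\frac{C}{\lambda(\kappa-\lambda)}\quad(0<\lambda<\kappa),\qquad\mathbb P(\tau_u<\infty)\le Cu^{-\kappa}.\tag{6}$$

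Here $C$ does not depend on $\lambda$ or $u$.

### A.3 Square occupancy is controlled by one logit

**Lemma 3** (One-logit comparison)**.** *Suppose $K=2$ or $\kappa>2$. For every stopping time $\tau$, possibly infinite,*

$$\mathbb EH_\tau\le C+C\,\mathbb E\sum_{t<\tau}w_tx_{1,t}^K.$$

*Proof.* If $K=2$, then $q^2=wx_1^2$ and there is nothing to prove. Otherwise put $n=K-2\ge1$ and $W=x_1^2\sum_{j>1}x_j^n$. By (3) and AM–GM,

$$\frac{q^2}{w}=\sum_{i>1}\frac{x_1}{x_i}=x_1^2\sum_{i>1}\prod_{j\ne1,i}x_j\le x_1^2\sum_{i>1}\frac1n\sum_{j\ne1,i}x_j^n=W.\tag{7}$$

Let $y=1/(Zw)$, so that $p_j=wy/x_j$. The largest suboptimal logit is at least their average, $-\theta_1/(K-1)$. Hence $Zq\ge x_1^{1/(K-1)}$ and

$$y=\frac1{Zp_1}+\frac1{Zq}\le x_1+x_1^{-1/(K-1)}.\tag{8}$$

Apply (5) with $i=1$, and then Lemma 2 with $\lambda=2<\kappa$. For each $j>1$,

$$\mathcal D(x_1^2x_j^n)\le x_1^2x_j^n(-cw+Cp_j)=wx_1^2\big(-cx_j^n+Cyx_j^{n-1}\big)\le wx_1^2\Big(-\frac c2x_j^n+C'y^n\Big).$$

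The last step is Young's inequality. It can be checked by separating the cases $x_j\ge2Cy/c$ and $x_j<2Cy/c$. Sum over $j$ and use (7), (8) and $2-n/(K-1)=K/(K-1)$:

$$\mathcal DW\le-cq^2+Cw\big(x_1^K+x_1^{K/(K-1)}\big).$$

Sum over $t<\tau\wedge T$, take expectations, drop the nonnegative terminal value of $W$, and let $T\to\infty$. Because $K/(K-1)<2<\kappa$, the last term contributes at most a constant by (6). □

### A.4 The endpoint and expected regret

*Proof of Theorem 1(a).* Here $\kappa\ge K$, so Lemma 3 applies.

**Below the ceiling.** If $\kappa>K$, take $\tau=\infty$ in Lemma 3 and $\lambda=K$ in (6). This gives $\mathbb EH_\infty\le C$.

**At the ceiling.** If $\kappa=K$, let $u\ge e$ and $\lambda=K-1/\log u\in[1,K)$. Before $\tau_u$ we have $x_1^K\le e\,x_1^\lambda$. Lemma 3 and (6) therefore give

$$\mathbb EH_{\tau_u}\le C\log u.$$

Taking $u=e+T$ yields

$$\mathbb EH_T\le\mathbb EH_{\tau_u}+T\,\mathbb P(\tau_u<\infty)\le C\log(e+T).$$

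Moreover, $H_\infty$ is almost surely finite on $\{\tau_u=\infty\}$, an event whose probability tends to one as $u\to\infty$. In both cases, then, $H_\infty<\infty$ almost surely, which forces $p_{1,t}\to1$.

**Regret.** By (5) with $\alpha=0$ and by (3), $\mathcal Dx_j\le Cp_jx_j\le C$. Hence $\mathbb Ex_{j,T}\le C(1+T)$. By (4), $\mathbb E_t\xi_1\ge\eta_-dw$. Since $\theta_1=\sum_{j>1}\log x_j$, Jensen's inequality gives

$$\eta_-d\;\mathbb E\sum_{t<T}w_t\le\mathbb E\theta_{1,T}-\theta_{1,0}\le C\log(e+T).$$

As $q=w+q^2$ and all gaps are at most 2,

$$R_T\le C\log(e+T)+2\,\mathbb EH_T.\tag{9}$$

The occupancy bounds above complete the proof. □

**Remark on rates above the ceiling.** Suppose $2<\kappa<K$. Take $u=(e+T)^{1/K}$ and $\lambda=\kappa-1/\log(e+T)$. Before $\tau_u$ we have $x_1^K\le e\,u^{K-\kappa}x_1^\lambda$. Inequality (9) holds for any $\kappa$, so Lemma 3 and (6) give

$$R_T\le C(e+T)^{1-\eta_c/\eta_+}\log(e+T).$$

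This is the bound mentioned in Section 5. It is not needed for Theorem 1.

## B POLYNOMIAL REGRET ABOVE THE CEILING

Keep the normalization of Appendix A.1, with constant rate $\eta>\eta_c$ and baseline zero. Constants may now depend on $\gamma$ and on the fixed choices below, but never on time.

### B.1 The instance and an unlucky path

Choose $\beta$ with $\eta_c/\eta<\beta<1-\gamma$. Put $\lambda=K\beta$ and $s=\lambda\eta>s_*$. Since $\psi_d(s)>0$, continuity gives an $\varepsilon\in(0,1/2]$ such that

$$\psi_{d+\varepsilon}(v)\ge\varepsilon\qquad\text{for all }v\in[(1-\varepsilon)s,\,s],\tag{10}$$

where $\psi_{d+\varepsilon}$ is defined by formula (2). Take the rewards

$$Y^{(1)}\in\{-1,1\}\text{ with mean }-1+d+\varepsilon,\qquad Y^{(2)}=-1+\varepsilon,\qquad Y^{(j)}=-1\quad(j\ge3).$$

This instance belongs to $\mathcal C_K(d,1)$, and $\theta_t$ is a time-homogeneous Markov chain. Write $r_j=p_j/p_1=e^{\theta_j-\theta_1}$. When $K=2$, sums and conditions over $j\ge3$ are empty.

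**Lemma 4** (An unlucky path)**.** *There is a path from $\theta_0$ along which $x_1\to\infty$ while $r_3,\dots,r_K$ stay bounded. Each finite initial segment of this path has positive probability.*

*Proof.* At each round, let the sampled arm be one with the largest logit among $i\ne2$, and let its reward be $-1$. Each such step has positive probability. The sampled logit falls by at most $\eta$, and every other logit $\theta_i$ rises by $\eta p_i$. In particular $\theta_2$ increases, so the average $\bar\theta=-\theta_2/(K-1)$ of the other logits decreases.

Consider the deviations $\theta_i-\bar\theta$ for $i\ne2$. A deviation can fall only when arm $i$ is sampled. In that case it was nonnegative and ends at least $-\eta$. The deviations are thus bounded below. They sum to zero, so they are bounded, and hence so are $r_3,\dots,r_K$.

Because $\theta_2-\bar\theta$ increases, $p_2$ is also bounded away from zero. Therefore $\theta_2\to\infty$, $\bar\theta\to-\infty$ and $\theta_1\to-\infty$. □

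### B.2 A submartingale on the bad region

**Lemma 5** (Trapping function)**.** *There are constants $a,\delta,L,C>0$ for which*

$$G=x_1^\lambda\Big(1-\delta\sum_{j\ge3}r_j^a\Big)$$

*tends to infinity along the path of Lemma 4, and every state with $G>L$ satisfies*

$$\mathcal DG\ge0,\qquad1-p_2\le\min\{\varepsilon,\;Cx_1^{-K}\}.$$

*Proof.* First consider any state with $p_2\ge1-\varepsilon$, so that also $q\ge1-\varepsilon$. When $I_t\ne1$, we have $e^{-\lambda\xi_1}=e^{sp_1Y_t}\ge1-sp_1$. Hence (10) gives

$$\mathbb E_te^{-\lambda\xi_1}\ge p_1\mathbb Ee^{-sqY^{(1)}}+q(1-sp_1)=1+p_1\psi_{d+\varepsilon}(sq)\ge1+\varepsilon p_1.\tag{11}$$

For $j\ge3$, (4) gives $\mathbb E_t\xi_j\le-\eta\varepsilon p_2p_j\le-\eta\varepsilon p_j/2$ and $\mathbb E_t\xi_j^2\le\eta^2p_j$. Take $a=\varepsilon/(4\eta)$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain

$$\mathbb E_te^{a\xi_j}\le1-\varepsilon^2p_j/16.$$

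Since $x_1^\lambda r_j^a=e^{a\theta_j-(\lambda+a)\theta_1}$, inequality (5) yields

$$\mathcal D(x_1^\lambda r_j^a)\le x_1^\lambda r_j^a\Big(Cp_1-\frac{\varepsilon^2}{16}p_j\Big)=p_1x_1^\lambda\cdot r_j^a\Big(C-\frac{\varepsilon^2}{16}r_j\Big)\le C_1p_1x_1^\lambda.\tag{12}$$

The last step holds because $r^a(C-\varepsilon^2r/16)$ is bounded above on $r>0$.

Choose $\delta>0$ so small that $\delta KC_1\le\varepsilon$ and that $\delta\sum_{j\ge3}r_j^a\le1/2$ along the path of Lemma 4. Then $G\to\infty$ along that path. By (11) and (12), $\mathcal DG\ge0$ wherever $p_2\ge1-\varepsilon$.

It remains to choose $L$. At any state with $G>0$, we have $r_j\le\delta^{-1/a}$ for $j\ge3$. By (3), $\prod_{i>1}r_i=x_1^K$, so $r_2\ge\delta^{(K-2)/a}x_1^K$. Consequently

$$1-p_2\le\frac{1-p_2}{p_2}=\frac{1+\sum_{j\ge3}r_j}{r_2}\le C_2x_1^{-K}.$$

If $G>L$, then $x_1^K>L^{1/\beta}$. Taking $L=(C_2/\varepsilon)^\beta$ thus ensures $1-p_2\le\varepsilon$. □

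### B.3 The time spent in the bad region

*Proof of Theorem 1(b).* By Lemmas 4 and 5, the chain reaches some fixed state with $G\ge2L$, at a fixed time, with positive probability. By the Markov property, it suffices to prove the bound for the chain started from that state.

Let $\sigma=\inf\{t:G(\theta_t)\le L\}$. By Lemma 5, $G(\theta_{t\wedge\sigma})$ is a submartingale. Also $G(\theta_{T\wedge\sigma})\le L+x_{1,T}^\lambda\mathbf 1_{\{\sigma>T\}}$. Therefore

$$\mathbb E\big[x_{1,T}^\lambda\mathbf 1_{\{\sigma>T\}}\big]\ge L.\tag{13}$$

For integers $k\ge0$, let $m_k(t)=\mathbb E[x_{1,t}^{kK}\mathbf 1_{\{\sigma>t\}}]$. Before $\sigma$ we have $p_1\le Cx_1^{-K}$. For $k\ge1$, inequality (5) then gives

$$\mathcal Dx_1^{kK}\le C_k\,p_1x_1^{kK}\le C_k'\,x_1^{(k-1)K}.$$

Since $\{\sigma>t+1\}\subseteq\{\sigma>t\}$, it follows that $m_k(t+1)\le m_k(t)+C_k'm_{k-1}(t)$. Starting from $m_0\le1$, induction on $k$ gives $m_k(T)=O(T^k)$.

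Fix $k\ge1$ so large that $\beta/(1-\beta/k)\le1-\gamma$. For $T\ge1$, Hölder's inequality turns (13) into

$$L\le m_k(T)^{\beta/k}\,\mathbb P(\sigma>T)^{1-\beta/k}\le CT^\beta\,\mathbb P(\sigma>T)^{1-\beta/k}.$$

Hence $\mathbb P(\sigma>T)\ge cT^{\gamma-1}$. Before $\sigma$, arm 2 has probability at least $1/2$, and its gap is $d$. We conclude that

$$R_T\ge\frac d2\,T\,\mathbb P(\sigma>T)\ge c_\gamma T^\gamma.\qquad\square$$

If $\eta_+>\eta_c$, the constant rule $\eta_t=\eta_+$ is admissible, so part (b) rules out a uniform logarithmic bound. Together with part (a), this proves the equivalence in Theorem 1.
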